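# On the amplification of quantum capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The acceptance probability of a verifier can be amplified. We ask whether the same is true of the quantum capacity $Q$. Our main construction subtracts a constant from a capacity. Given two classical-to-quantum channels with regularised entropy difference $f\ge0$, and a threshold $\theta\ge 0$, it produces channels of capacity $k\max\{f-\theta,0\}+o(k)$, and this capacity is exponentially small in $k$ when $\theta>f$.

Combining this with a recent reduction of Xiao, we show that distinguishing $Q\ge M$ from $Q\le1/M$ is RE-complete for every integer $M\ge2$. This proves a conjecture of Bhattacharyya, Mehta and Zhao, and gives a computable amplification procedure for all channels presented by circuits. For degradable circuits, we show that distinguishing $Q\ge3/4$ from $Q\le1/4$ is PSPACE-complete, and that inverse-polynomial gaps can be amplified in polynomial time.

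## 1 Introduction

The quantum capacity $Q(\Phi)$ is the number of qubits per use that a memoryless channel $\Phi$ can transmit reliably. Its coding theorem involves an optimisation over arbitrarily many uses, so it is unclear how much an algorithm can learn about it.

Bhattacharyya, Mehta and Zhao [BMZ26] related this quantity to proof verification. Their *symmetric direct sum* turns a QMA verifier into a degradable channel whose capacity equals the optimal acceptance probability. This makes the following promise problem QMA-hard:

$$\text{Given }\Phi,\text{ decide whether }Q(\Phi)\ge\tfrac34\text{ or }Q(\Phi)\le\tfrac14.\tag{GapQcap}$$

They conjectured that (GapQcap) is RE-complete. Xiao [Xia26] has since proved that $Q$ is uncomputable, even to within one qubit. The thresholds in that proof depend on the instance, and the lower one need not be small. It leaves room for an algorithm that tells nearly useless channels from excellent ones.

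For a verifier, the choice of thresholds does not matter. The identity between capacity and acceptance probability therefore suggests a question.

**Question 1.** *Can quantum capacity be amplified? Given $\Phi$ and $\theta$, can one construct a channel whose capacity is large if $Q(\Phi)>\theta$ and nearly zero otherwise?*

Repetition is not enough, because $Q(\Phi^{\otimes k})=kQ(\Phi)$ preserves the ratio of the thresholds. A majority vote also compares a total with a cutoff. The missing operation for channels is thus subtraction.

**Question 2.** *Can a chosen constant be subtracted from a capacity, leaving almost nothing when the difference is negative?*

### 1.1 Main results

#### 1.1.1 Subtraction

Let $(\xi_x)_{x\in\Sigma}$ and $(\zeta_x)_{x\in\Sigma}$ be finite families of states on registers $B$ and $E$. For a word $x\in\Sigma^n$, let $\xi_x$ and $\zeta_x$ be the product states. The *regularised entropy difference* of the pair is

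$$f=\sup_n\frac1n\max_p\Big[S\Big(\sum_xp(x)\xi_x\Big)-S\Big(\sum_xp(x)\zeta_x\Big)\Big],\tag{1}$$

where $p$ ranges over distributions on $\Sigma^n$. We answer Question 2 for rates of this form.

**Theorem 1.1** (Informal version of Theorem 3.7). *Suppose $f\ge0$ and $\theta\ge0$. There are explicit channels $\Phi_k$ with $Q(\Phi_k)=k\max\{f-\theta,0\}+o(k)$. If $\theta>f$, then $Q(\Phi_k)\le2^{-\Omega(k)}$.*

#### 1.1.2 Undecidability

Xiao's reduction passes through the quantity (1). Subtracting a threshold from it gives the following.

**Theorem 1.2** (Theorem 4.1 and Corollary 4.2, using [Xia26]). *For every integer $M\ge2$, it is RE-complete to decide whether a channel presented by a circuit has $Q\ge M$ or $Q\le1/M$. The problem (GapQcap) is also RE-complete.*

It follows that Question 1 has a computable solution. It also follows that no algorithm computes an upper bound on $Q$ that is itself bounded by a nondecreasing function of $Q$, however fast that function grows.

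#### 1.1.3 Degradable channels

For degradable circuits we determine the exact complexity, and amplification becomes efficient.

**Theorem 1.3** (Informal version of Theorem 5.3). *For circuits promised to be degradable, (GapQcap) is PSPACE-complete. Any inverse-polynomial gap can be amplified in polynomial time to $Q=1$ versus exponentially small $Q$.*

### 1.2 Technical contributions and proof ideas

**Leaking a fixed number of qubits.** On input $x$, our channel sends $\xi_x$ to the receiver and $\zeta_x$ to the environment. A third register $Y$ holds $x$ and the purifications. As in the symmetric direct sum, this register is measured and both sides learn the outcome. However, our measurement leaves $t$ random qubits of $Y$ intact and gives them to the environment.

Heuristically, each use then behaves in one of two ways. Either the leaked qubits add $t$ to the environment's entropy, which is the desired subtraction, or they are as good as all of $Y$. In the second case the use is entanglement breaking, and cannot help the other uses.

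**Superpositions of the two behaviours.** An entangled input need not commit a use to either behaviour. Moreover, an error of even one bit per use would be too large for our purpose. We expand a moment of the environment's state, of order slightly above one, as a sum over subsets of uses. The coefficient of the entanglement-breaking behaviour in this expansion is almost exactly one.

**From entropies to moments.** The hypothesis on $f$ concerns von Neumann entropy, whereas moments are sensitive to rare events. We show that an event that is not too rare can be made typical for another valid input, at a small cost in entropy. The constants depend only on the dimensions and the accuracy, so they can be computed even when $f$ cannot.

### 1.3 Parallel developments and a conjecture

For nonlocal games, the undecidability of an exact threshold was eventually strengthened to undecidability with fixed, separated thresholds [JNV+21]. Theorem 1.2 is the corresponding statement for quantum capacity. In statistical zero knowledge, hashing converts an entropy gap into a gap in statistical distance [GSV99]. Our leak plays a similar role.

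Our channels have small capacity on negative instances, but we do not prove that it vanishes.

**Conjecture 1.4.** *It is RE-hard to distinguish $Q\ge1$ from $Q=0$.*

### 1.4 Discussion and outlook

**Scope.** Amplification of a general channel goes through the halting problem, and we claim no efficiency for it. Theorem 1.2 and its consequences use the preprint [Xia26] in the form of Theorem 2.3 below. Theorems 1.1 and 1.3 do not depend on it.

**Comparison with prior works.** The closest result is [Xia26, Proposition 4]. It also measures a randomised purification, and it realises an entropy difference as coherent information up to an additive shift. That shift is determined by the construction, and the shifted quantity is never appreciably negative. Our shift is a free parameter, and the main work concerns the case in which the shifted quantity is very negative. Xiao also reports manuscripts proposing that the exact test $Q=0$ is undecidable. Such a statement carries no gap.

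Rosgen [Ros10] showed that distinguishing two degradable channels is PSPACE-complete. Theorem 1.3 concerns the capacity of a single channel, and sharpens the QMA-hardness in [BMZ26].

**Origins of the techniques.** The heuristic above is the min-cut principle for random measurements [SVW05, HOW07]. Colomer and Winter [CW24] also use an expansion over subsets, for multi-party decoupling. Lemma 3.6 is a noncommutative Rosenthal inequality, compare [JX08], with control of the leading constant.

Lemma 3.3 controls Schmidt rank with low-degree approximate projectors, as in proofs of area laws [AKLV13]. We recall that Beigi and Tomamichel used this device in 2026 for a strong converse to the quantum coding theorem. We claim no novelty for it, and prove the version we need.

### 1.5 Outline

Section 2 collects background. Section 3 constructs and analyses the subtraction channel. Section 4 derives undecidability and amplification, and Section 5 treats degradable channels.

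## 2 Preliminaries

**Notation.** Registers are finite-dimensional, logarithms have base two, and $h_2$ is the binary entropy. For a vector $\varphi$, possibly unnormalised, $\varphi_G$ is the marginal of $|\varphi\rangle\langle\varphi|$ on $G$. Complementary marginals have the same nonzero spectrum. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator or vector norm, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

For $\sigma\ge0$ and orthogonal projectors $\Pi_1,\dots,\Pi_v$ summing to $I$, we use the standard inequalities

$$\sigma\le v\sum_j\Pi_j\sigma\Pi_j,\qquad\sigma_{RB}\le(\dim B)\,I_R\otimes\sigma_B.\tag{2}$$

### 2.1 Quantum capacity and circuits

Let $I_c(\Phi,\rho)=S(\Phi(\rho))-S(\Phi^c(\rho))$. The coding theorem [Dev05] gives
$$Q(\Phi)=\lim_n\frac1n\max_\rho I_c(\Phi^{\otimes n},\rho),$$
and the limit is also a supremum. If $\Phi$ is degradable, then $n=1$ suffices [DS05]. Circuits consist of Clifford+$T$ gates, ancillas and partial traces.

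**Fact 2.1** ([LS09]). *If $\Phi,\Phi'$ have output dimension $d$ and $\|\Phi-\Phi'\|_\diamond\le\delta\le1/2$, then $|Q(\Phi)-Q(\Phi')|\le8\delta\log d+4h_2(\delta)$.*

### 2.2 Analytic tools

**Fact 2.2.** *There is a universal integer $c\ge1$ for which the following hold. Here the $\epsilon_i$ are independent uniform signs and the $A_i$ are matrices.*

*(a) [BCWZ99] For $2^{-m}\le\delta\le1/3$, some real polynomial $q$ of degree at most $c\sqrt{m\log(1/\delta)}$ has $q(0)=1$ and $|q(j)|\le\delta$ for $j=1,\dots,m$.*

*(b) (Noncommutative Khintchine inequality [LP86, LPP91].) For $1\le\alpha\le2$,*
$$\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|_{2\alpha}^{2\alpha}\le c\Big[\operatorname{Tr}\Big(\sum_iA_iA_i^\dagger\Big)^\alpha+\operatorname{Tr}\Big(\sum_iA_i^\dagger A_i\Big)^\alpha\Big].$$

*(c) (Iterated Clarkson–McCarthy inequality [McC67].) For $1\le\alpha\le2$, we have $\mathbb E\|\sum_i\epsilon_iA_i\|_\alpha^\alpha\le\sum_i\|A_i\|_\alpha^\alpha$.*

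### 2.3 Complexity theory

**Theorem 2.3** (Xiao [Xia26]). *From a Turing machine one can compute families $(\xi_x),(\zeta_x)$ with algebraic entries, and rationals $a<b$, such that $f\ge b$ if the machine halts and $f\le a$ otherwise.*

This is the reduction of [Xia26, Sections 2–8], taken before Proposition 4 of that paper converts the two families into the channel of its Theorem 3.

**Theorem 2.4** (Close Images [KW00, RW05]). *Let $L\in\mathsf{PSPACE}$. From an instance $w$ and $1^r$, one can compute in polynomial time circuits $\mathcal N_0,\mathcal N_1$ with the following properties. If $w\in L$, then $\mathcal N_0(\rho_0)=\mathcal N_1(\rho_1)$ for some states $\rho_0,\rho_1$. If $w\notin L$, then $F(\mathcal N_0(\rho_0),\mathcal N_1(\rho_1))\le2^{-r}$ for all states $\rho_0,\rho_1$.*

## 3 A constant can be subtracted from an entropy difference

Fix a pair of families with $f\ge0$. Choose purifications $|\xi_x\rangle_{BB'}$ and $|\zeta_x\rangle_{EE'}$. Let $A$ have basis $\Sigma$, put $X=AB'E'$, and define an isometry $V:A\to BEX$ by
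$$V|x\rangle=|x\rangle|\xi_x\rangle|\zeta_x\rangle.$$
Write $d=\dim(BEX)$. By padding, we may assume $d\ge2$.

**Definition 3.1** (Subtraction channel). Let $k\ge1$ and $t\ge0$ be integers. Let $W$ have dimension $(\dim X)^{2k}$, let $Y=X^kW$, and let $T$ consist of $t$ qubits. Let $\mathcal G$ be the set of $2^t\times\dim Y$ sign matrices. For $g\in\mathcal G$, put $K_g=2^{-t/2}g:Y\to T$.

The channel $\Phi_{k,t}$ has input $A^kW$ and Stinespring isometry
$$|\mathcal G|^{-1/2}\sum_{g\in\mathcal G}K_g(V^{\otimes k}\otimes I_W)\otimes|g\rangle|g\rangle.$$
The receiver obtains $B^k$ and one copy of $g$. The environment obtains $E^k$, $T$ and the other copy.

Throughout, $\mathbb E_g$ denotes the *uniform* average. The map above is an isometry because $\mathbb E_gK_g^\dagger K_g=I$.

For $n$ uses, purify the input with a register $R$, and let $\Psi$ be the state after all copies of $V$ have acted. In this setting, $B$, $E$, $T$ and $g$ denote the registers of all uses together. The coherent information is

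$$I_c=S(B|g)-S(ET|g),\tag{3}$$

where conditional entropies use the actual distribution of the outcome $g$.

The register $W$ lets the sender make this outcome almost independent of $B$, which gives the lower bound.

**Lemma 3.2.** $Q(\Phi_{k,t})\ge kf-t-1$.

*Proof.* Given $p$ on $\Sigma^n$, draw $k$ independent words. Feed their $i$th letters to use $i$, with $W$ maximally mixed. Then $S(\Psi_B)-S(\Psi_E)$ is $k$ times the bracket in (1). Also, $S(ET|g)\le S(\Psi_E)+nt$.

In one use, the measurement induced on $X^k$ has elements $M_g/|\mathcal G|$, where $M_g=\operatorname{Tr}_W(K_g^\dagger K_g)/\dim W$. The diagonal entries of $M_g$ equal one. Each other entry is an average of $2^t\dim W$ independent signs. Hence $\mathbb E_g\|M_g-I\|_2^2\le1$, and so $\mathbb E_g\|M_g\|\le2$.

For $n$ uses, the block of the output state labelled by $g=(g_1,\dots,g_n)$ is at most $|\mathcal G|^{-n}\prod_i\|M_{g_i}\|\,\Psi_B$. The output state is therefore at most $2^n\Psi_B\otimes\pi$ for a distribution $\pi$ on outcomes. This gives $I(B;g)\le n$, that is, $S(B|g)\ge S(\Psi_B)-n$. Substitute in (3) and optimise over $n$ and $p$. ∎

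We turn to the upper bound. Call a vector *admissible on $m$ sites* if it lies in $\mathcal H_R\otimes(\operatorname{ran}V)^{\otimes m}$ for some register $R$. Since $X$ contains a copy of the letter, an admissible unit vector $\Theta$ has marginals $\sum_xp(x)\xi_x$ and $\sum_xp(x)\zeta_x$ for a common distribution $p$. Thus

$$S(\Theta_B)-S(\Theta_E)\le mf.\tag{4}$$

The next lemma shows that events violating (4) are exponentially unlikely.

**Lemma 3.3.** *From $d$ and a rational $\Delta>0$ one can compute $\gamma\in(0,1/2]$ and $m_0$ with the following property. Let $\Psi$ be an admissible unit vector on $m\ge m_0$ sites. Let $\Pi$ and $P$ be projectors on $B^m$ and $E^m$ such that*
$$\Pi\Psi_B\Pi\le\lambda I,\qquad\lambda\operatorname{rank}P\le2^{-m(f+\Delta)}.$$
*Then $\|\Pi P\Psi\|^2\le2^{-\gamma m}$.*

*Proof.* Choose a rational $\gamma\in(0,1/2]$ so that $\beta=c\sqrt{2\gamma}$ satisfies $\beta\le1$ and
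$$3\beta\log(ed^2/\beta)+4\gamma\le\Delta/2.$$
Put $w=2^{-\gamma m}$, and take $m$ large enough that $w^2\le1/8$. Write $\varphi=\Pi P\Psi$ and $r=\operatorname{rank}P$, and suppose that $\|\varphi\|^2>w$. Note that $\varphi_B\le\lambda I$ and $\operatorname{rank}\varphi_E\le r$.

Let $\Lambda=(VV^\dagger)^{\otimes m}$ and $N=\sum_i(I-VV^\dagger)_i$. Since $\Lambda\Psi=\Psi$, we have $\|\Lambda\varphi\|\ge\langle\Psi|\varphi\rangle>w$. Fact 2.2(a) gives a polynomial $q$ of degree at most $\beta m$ with $\|q(N)-\Lambda\|\le w^2$ and $\|q(N)\|\le1$.

Expand $q(N)$ in tensor products of Weyl unitaries on the individual registers. Every coefficient has modulus at most one. Every term acts on at most $\beta m$ sites, so there are at most $L=(ed^2/\beta)^{\beta m}$ terms. Set
$$\Theta=\frac{\Lambda\varphi}{\|\Lambda\varphi\|},\qquad\Theta'=\frac{q(N)\varphi}{\|\Lambda\varphi\|}.$$
Then $\Theta$ is an admissible unit vector and $\|\Theta-\Theta'\|\le w$. Schmidt rank and the largest Schmidt coefficient are subadditive and invariant under product unitaries. Hence
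$$\operatorname{rank}\Theta'_E\le Lr,\qquad\|\Theta'_B\|\le L^2\lambda/w^2.$$

The state $\Theta_E$ has weight at most $w^2$ outside the support of $\Theta'_E$. Therefore
$$S(\Theta_E)\le\log(Lr)+1+w^2m\log d.$$

Next, put $\nu=L^2\lambda/w^4$, and let $\Pi'$ project onto the eigenvalues of $\Theta_B$ above $\nu$. Its rank is at most $1/\nu$, so $\|\Pi'\Theta'\|\le w$ and $\|\Pi'\Theta\|\le2w$. It follows that $S(\Theta_B)\ge(1-4w^2)\log(1/\nu)$, and so
$$\log(1/\nu)\le S(\Theta_B)+8w^2m\log d.$$

Combining the two entropy estimates with (4) gives
$$m(f+\Delta)\le\log\frac1{\lambda r}\le mf+3\log L+4\gamma m+1+9w^2m\log d.$$
Thus $m\Delta/2\le1+9\cdot2^{-2\gamma m}m\log d$. This fails for all $m$ beyond a computable $m_0$. ∎

We restate this as an operator inequality, because that form survives taking mixtures.

**Lemma 3.4.** *From $d$ and a rational $\Delta>0$ one can compute $\gamma\in(0,1/2]$ and $k_0$ with the following property. Let $\sigma$ be the marginal on $RX^mB^m$ of an admissible vector on $m\ge k_0$ sites. Then*
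$$\sigma\le2^{m(f+\Delta)}\,I\otimes\sigma_B+\Gamma$$
*for some $\Gamma\ge0$ with $\operatorname{Tr}\Gamma\le2^{-\gamma m}\operatorname{Tr}\sigma$.*

*Proof.* By scaling, assume that the vector $\Psi$ is a unit vector. Apply Lemma 3.3 with $\Delta/2$, and call its exponent $2\gamma$. Put $u=2^{m(f+\Delta)}$ and $v=1+\lceil2m\log d\rceil$.

For $1\le j<v$, let $\Pi_j$ project onto the eigenvalues of $\sigma_B$ in $(2^{-j},2^{1-j}]$. Let $\Pi_v$ project onto the rest. Set $\Gamma_v=\Pi_v\sigma\Pi_v$, which has trace at most $d^{-m}\le2^{-2\gamma m}$.

For $j<v$, let $\Gamma_j$ be the spectral part of $\Pi_j\sigma\Pi_j$ above $u2^{-j}/v$. Then
$$v\Pi_j\sigma\Pi_j\le u\,I\otimes\Pi_j\sigma_B+v\Gamma_j,\qquad\operatorname{rank}\Gamma_j\le v2^j/u.$$
By the Schmidt decomposition of $\Pi_j\Psi$, we have $\operatorname{Tr}\Gamma_j=\|\Pi_jP\Psi\|^2$ for a projector $P$ on $E^m$ of the same rank as $\Gamma_j$. With $\lambda=2^{1-j}$ and $m$ large,
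$$\lambda\operatorname{rank}P\le2v/u\le2^{-m(f+\Delta/2)}.$$
Lemma 3.3 now gives $\operatorname{Tr}\Gamma_j\le2^{-2\gamma m}$.

By (2), we may take $\Gamma=v\sum_j\Gamma_j$. Its trace is at most $v^22^{-2\gamma m}\le2^{-\gamma m}$ for large $m$. All conditions on $m$ are computable from $d$ and $\Delta$. ∎

Fix $\Delta,\gamma,k_0$ as in Lemma 3.4, and a rational $s$ with $0<s\le\gamma/\log d$. For a vector $\varphi$, write
$$\mu_G(\varphi)=\operatorname{Tr}\varphi_G^{1+s}.$$
We first bound this moment when the environment holds all of $Y$ in some uses and none of it in the others.

**Lemma 3.5.** *Let $k\ge k_0$, and let $\Psi$ arise from any input to $n$ uses of $\Phi_{k,t}$. Let $\Pi$ be a projector on $B$ with $\Pi\Psi_B\Pi\le\lambda I$. Then, for every $J\subseteq\{1,\dots,n\}$,*
$$\mu_{EY_J}(\Pi\Psi)\le4\lambda^s\,2^{sk(f+\Delta)(n-|J|)}.$$

*Proof.* Put $m=k(n-|J|)$ and $u=2^{m(f+\Delta)}$. Let $\sigma$ be the marginal of $\Psi$ on $RY_{J^c}B$.

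Expand the inputs of the uses in $J$ in their standard basis $z$. Tracing out $Y_J$ removes all cross terms, so
$$\sigma=\sum_z\sigma^z\otimes\xi_z.$$
Here $\xi_z$ is the state of $B_J$ determined by the letters of $z$. Each $\sigma^z$ is a marginal of the kind in Lemma 3.4, on $m$ sites and with reference $RW_{J^c}$. Apply that lemma and (2) to each term. This gives
$$\sigma\le u\,I\otimes\Psi_B+\Gamma,\qquad\operatorname{Tr}\Gamma\le2^{-\gamma m},\qquad\sigma\le d^m\,I\otimes\Psi_B.$$
For $m=0$ these hold with $\Gamma=0$, since $\sigma^z\le(\operatorname{Tr}\sigma^z)I$.

Let $\tau=\Pi\sigma\Pi$. Then $\tau\le d^m\lambda I$ and $\operatorname{Tr}(\tau-u\lambda I)_+\le2^{-\gamma m}$. The eigenvalues of $\tau$ above $2u\lambda$ therefore sum to at most $2\cdot2^{-\gamma m}$. Since $d^s\le2^\gamma$ and $u\ge1$,
$$\mu_{EY_J}(\Pi\Psi)=\operatorname{Tr}\tau^{1+s}\le(2u\lambda)^s+2\cdot2^{-\gamma m}(d^m\lambda)^s\le4(u\lambda)^s.\qquad∎$$

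The following lemma reduces the actual leak to these two extremes.

**Lemma 3.6.** *Let $\varphi$ be a vector on $GYG'$, let $0<\eta\le1$, and put $\kappa=8c(\eta2^t)^{-s}$. Then*
$$\mathbb E_g\,\mu_{GT}(K_g\varphi)\le\big((1+\eta)^s+\kappa\big)\mu_{GY}(\varphi)+\kappa\,\mu_G(\varphi).$$

*Proof.* Put $\alpha=1+s$ and $h=2^t$. Write $\varphi=\sum_y|y\rangle\otimes\varphi_y$. Let $Z_j$ be the marginal on $G'$ of $\sum_yg_{jy}\varphi_y$. The $Z_j$ are independent and identically distributed, with mean $\varphi_{G'}$, and
$$(K_g\varphi)_{G'}=\frac1h\sum_{j=1}^hZ_j.$$

For random matrices, use the norm $[Z]=(\mathbb E\|Z\|_\alpha^\alpha)^{1/\alpha}$. The triangle inequality, symmetrisation and Fact 2.2(c) give
$$\Big[\frac1h\sum_jZ_j\Big]\le[\varphi_{G'}]+\frac2h\Big[\sum_j\epsilon_jZ_j\Big]\le[\varphi_{G'}]+2h^{1/\alpha-1}[Z_1].$$

We have $[\varphi_{G'}]^\alpha=\mu_{GY}(\varphi)$. Regarding each $\varphi_y$ as a matrix from $G'$ to $G$, Fact 2.2(b) gives
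$$[Z_1]^\alpha\le c\big(\mu_G(\varphi)+\mu_{GY}(\varphi)\big).$$
Finally, convexity gives $(a+b)^\alpha\le(1+\eta)^sa^\alpha+(1+1/\eta)^sb^\alpha$ for $a,b\ge0$. The claim follows from $(1+1/\eta)^s\le2\eta^{-s}$ and $2^\alpha\le4$. ∎

We can now prove the subtraction theorem.

**Theorem 3.7.** *Suppose $f\ge0$. From $d$ and a rational $\Delta>0$ one can compute $s>0$ and $k_0$ such that the following holds for all integers $k\ge k_0$ and $t\ge0$. With $y=k(f+\Delta)-t$,*
$$kf-t-1\ \le\ Q(\Phi_{k,t})\ \le\ \begin{cases}(25c/s)\,2^{sy/2}&\text{if }y\le0,\\ y+25c/s&\text{if }y>0.\end{cases}$$

*Proof.* The lower bound is Lemma 3.2. For the upper bound, take any input to $n$ uses, and let $\Pi,\lambda$ be as in Lemma 3.5.

Apply Lemma 3.6 to each use in turn, with the other sign matrices fixed. Then apply Lemma 3.5 to each resulting term:

$$\mathbb E_g\,\mu_{ET}(K_g\Pi\Psi)\le\sum_J\big((1+\eta)^s+\kappa\big)^{|J|}\kappa^{n-|J|}\mu_{EY_J}(\Pi\Psi)\le4\lambda^s\omega^n.\tag{5}$$

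Here $K_g=\bigotimes_iK_{g_i}$ and
$$\omega=(1+\eta)^s+16c\,\eta^{-s}2^{sy}.$$
The last step in (5) uses the binomial theorem and $f+\Delta\ge0$.

For $j\ge1$, let $\Pi_j$ project onto the eigenvalues of $\Psi_B$ in $(2^{-j},2^{1-j}]$, and put $p_j=\|\Pi_j\Psi\|^2$. Then
$$S(\Psi_B)\le\sum_jjp_j\le S(\Psi_B)+1.$$
The geometric distribution maximises entropy for a given mean, so $H(p)\le\log(e\sum_jjp_j)=O(\log n)$, uniformly in the input.

Measuring $j$ on $B$ does not change the state of the environment. For $p_j>0$, put $\tau_g=(K_g\Pi_j\Psi)_{ET}/p_j$ and $w_g=\operatorname{Tr}\tau_g$. Since $\mathbb E_gw_g=1$, Jensen's inequality and (5) give
$$\begin{aligned}S(ET|g,\,j)&=-\mathbb E_g\operatorname{Tr}\tau_g\log\tau_g+\mathbb E_g\,w_g\log w_g\\&\ge-\frac1s\log\mathbb E_g\operatorname{Tr}\tau_g^{1+s}\\&\ge j-1-\frac1s\Big(2+n\log\omega+2\log\frac1{p_j}\Big)\end{aligned}$$
for this value of $j$. Conditioning on $j$ cannot increase the average entropy, so
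$$S(ET|g)\ge S(\Psi_B)-\frac ns\log\omega-O(\log n).$$
Since $S(B|g)\le S(\Psi_B)$, equation (3) yields $Q(\Phi_{k,t})\le s^{-1}\log\omega$.

If $y\le0$, choose $\eta=2^{y/2}$, which gives $\omega\le1+17c\,2^{sy/2}$. If $y>0$, choose $\eta=1$, which gives $\omega\le18c\,2^{sy}$. Both upper bounds follow. ∎

Theorem 1.1 follows by taking $t=\lceil k\theta\rceil$ and $\Delta$ arbitrarily small.

## 4 The gapped quantum capacity problem is RE-complete

We apply the subtraction theorem with a threshold between the two values in Theorem 2.3.

**Theorem 4.1.** *From a Turing machine and an integer $M\ge2$ one can compute a circuit for a channel $\Phi$ such that $Q(\Phi)\ge M$ if the machine halts, and $Q(\Phi)\le1/M$ otherwise.*

*Proof.* Take the families and the rationals $a<b$ from Theorem 2.3. Appending a maximally mixed qubit to every $\xi_x$ adds one to $f$. Since $f\ge-\log\dim E$, we may therefore shift $f,a,b$ so that $f\ge0$ and $a\ge0$. By duplicating letters and padding registers, we may also assume that all dimensions are powers of two.

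Put $\Delta=(b-a)/3$, compute $s$ and $k_0$ from Theorem 3.7, and set $t=\lceil k(a+2\Delta)\rceil$. For $k\ge k_0$ there are two cases.

- If the machine halts, then $Q(\Phi_{k,t})\ge kb-t-1\ge k\Delta-2$.
- Otherwise $y\le-k\Delta$, so $Q(\Phi_{k,t})\le(25c/s)2^{-sk\Delta/2}$.

Choose $k\ge k_0$ so that the first bound is at least $M+1$ and the second is at most $1/(2M)$. This choice does not require knowing $f$.

The isometry of $\Phi_{k,t}$ has computable entries, so we can find Clifford+$T$ circuits approximating the channel to any accuracy. By Fact 2.1, a computable accuracy changes the capacity by at most $1/(2M)$. ∎

**Corollary 4.2.** *For channels presented by circuits, the following hold.*

*(a) For any fixed rationals $0<a<b$, distinguishing $Q\ge b$ from $Q\le a$ is RE-complete. This includes (GapQcap).*

*(b) From $\Phi$, a rational $\theta$ and an integer $M\ge2$, one can compute $\Phi'$ with $Q(\Phi')\ge M$ if $Q(\Phi)>\theta$, and $Q(\Phi')\le1/M$ otherwise.*

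*(c) Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing. No algorithm outputs, for every $\Phi$, a rational $U$ with $Q(\Phi)\le U\le\phi(Q(\Phi))$.*

*Proof.* Consider a machine that searches over $n$, rational states $\rho$ and numerical precisions for a certificate that $I_c(\Phi^{\otimes n},\rho)>n\theta$. It halts exactly when $Q(\Phi)>\theta$. This gives membership in (a), and Theorem 4.1 with $M\ge\max\{b,1/a\}$ gives hardness.

Applying Theorem 4.1 to the same machine proves (b). For (c), fix an integer $M\ge2$ with $M>\phi(1)$. Testing whether $U\ge M$ on the channels of Theorem 4.1 would decide the halting problem. ∎

## 5 For degradable channels the problem is PSPACE-complete

For hardness, we use a construction in which, as in the symmetric direct sum, receiver and environment are symmetric except for one qubit. Here that qubit controls the rest of the circuit.

**Lemma 5.1.** *Let $L\in\mathsf{PSPACE}$. From $w$ and $1^r$ one can compute in polynomial time a degradable circuit with $Q=1$ if $w\in L$, and $Q\le2^{-r}$ otherwise.*

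*Proof.* Take $\mathcal N_0,\mathcal N_1$ from Theorem 2.4, with fidelity bound $\delta=2^{-2r-1}$. The input consists of a qubit $Z$, two inputs for each of $\mathcal N_0$ and $\mathcal N_1$, and a key register. The channel acts as follows.

1. Apply the dilations of all four circuits. Using swaps controlled by the value $z$ of $Z$, move the two outputs of $\mathcal N_z$ into registers $O_0,O_1$. Call the remaining outputs and environments $G$.
2. Apply to $G$ the Pauli operator indexed by the key. Measure $G$ in the standard basis and the key in the Hadamard basis. Give the joint outcome $e$ to both sides.
3. Toss a fair coin $i$, known to both sides. Give $ZO_i$ to the receiver and $O_{1-i}$ to the environment.

Discarding $Z$ and flipping $i$ is a degrading map. The coherent information is
$$\tfrac12\big[S(Z|O_0e)+S(Z|O_1e)\big]\le1.$$

Suppose $w\in L$. Use the states $\rho_0,\rho_1$ of Theorem 2.4, and make $Z$ and the key maximally mixed. Then $e$ is uniform and independent of $ZO_0O_1$, and $Z$ is independent of $O_0O_1$. Both conditional entropies equal one.

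Suppose $w\notin L$. Discarding $e$ and dephasing $Z$ cannot decrease $S(Z|O_ie)$. The resulting state has the form $\sum_zp_z|z\rangle\langle z|\otimes\mathcal N_z(\rho_z)$. A measurement attaining the fidelity allows $z$ to be guessed with error at most $\sqrt{p_0p_1}\,\delta\le\delta/2$. Fano's inequality gives $Q\le h_2(\delta/2)\le2\sqrt{\delta/2}=2^{-r}$. ∎

For membership, we run the quantum Blahut–Arimoto iteration [RISB21] in polynomial space, following the approach of [JJUW11].

**Lemma 5.2.** *Given a degradable circuit $\Phi$ and $1^r$, one can compute $Q=Q(\Phi)$ to within $1/r$ in polynomial space.*

*Proof.* Let the circuit use $n$ qubits in total. For a state $\sigma>0$, define
$$G(\sigma)=-\Phi^\dagger(\log\Phi(\sigma))+(\Phi^c)^\dagger(\log\Phi^c(\sigma)),$$
with logarithms taken on supports. For every state $\rho$,
$$\operatorname{Tr}\rho G(\sigma)-I_c(\Phi,\rho)=D(\Phi(\rho)\|\Phi(\sigma))-D(\Phi^c(\rho)\|\Phi^c(\sigma)).$$
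By degradability and data processing, this lies in $[0,D(\rho\|\sigma)]$. Pure states have zero coherent information, so $G(\sigma)\ge0$.

Put $\eta=1/(3r)$, $N=3nr$ and $H_0=0$. For $j\ge0$, set
$$z_j=\operatorname{Tr}2^{H_j},\qquad\sigma_j=2^{H_j}/z_j,\qquad H_{j+1}=H_j+G_j,$$
where $G_j$ is any Hermitian matrix with $\|G_j-G(\sigma_j)\|\le\eta$. The Gibbs variational principle gives
$$\log z_{j+1}-\log z_j=\max_\rho\big[\operatorname{Tr}\rho G_j-D(\rho\|\sigma_j)\big]\le Q+\eta.$$
For an optimal input $\rho_*$, it also gives $\log z_N\ge\operatorname{Tr}\rho_*H_N\ge N(Q-\eta)$. Since $\log z_0\le n$, the number $N^{-1}\log z_N$ is within $2\eta$ of $Q$.

It remains to implement the steps. The same bounds give $-j\eta I\le H_j\le(n+j(n+\eta))I$. They also give $\sigma_j\ge\lambda I$ for $j\le N$, where $\lambda=2^{-n-N(n+2\eta)}$.

Every state $\rho$ thus satisfies $\Phi(\rho)\le\Phi(\sigma_j)/\lambda$. Replacing $\log\Phi(\sigma_j)$ by $\log(\Phi(\sigma_j)+\delta I)$ therefore changes $G(\sigma_j)$ by at most $2^n\delta\lambda^{-1}\log e$ in norm. The same holds for $\Phi^c$. Some $\delta=2^{-\mathrm{poly}}$ makes the total change at most $\eta/2$.

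Each step now requires exponentials of matrices of polynomial norm, and logarithms of matrices with spectrum in $[\delta,2]$. Power series with $2^{\mathrm{poly}}$ terms evaluate these to precision $2^{-\mathrm{poly}}$. The necessary sums and iterated matrix products, including the applications of $\Phi$, $\Phi^c$ and their adjoints, have uniform Boolean circuits of polynomial depth. Rounding errors do not accumulate, because $\sigma_j$ is defined by the stored matrix $H_j$. The $N$ steps together have polynomial depth, and can be evaluated in polynomial space [Bor77]. ∎

**Theorem 5.3.** *For circuits promised to be degradable, (GapQcap) is PSPACE-complete. Moreover, from such a circuit $\Phi$, a rational $\theta$ and $1^r$, one can compute in polynomial time a degradable circuit $\Phi'$ such that*
$$Q(\Phi)\ge\theta+1/r\ \Rightarrow\ Q(\Phi')=1,\qquad Q(\Phi)\le\theta\ \Rightarrow\ Q(\Phi')\le2^{-r}.$$

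*Proof.* Completeness follows from Lemmas 5.1 and 5.2. By Lemma 5.2 with accuracy $1/(3r)$, a language in PSPACE separates the two displayed cases. Apply Lemma 5.1 to that language. ∎
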